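# Causal Inference in Nonlinear Factor Models with Dependent, Endogenous and Invalid Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the effect of a treatment on the treated when $p$ proxies measure latent confounders through an unknown nonlinear factor model. The measurement errors may depend on each other, on the outcome and on the treatment. In addition, $q$ proxies of unknown identity may take arbitrary values. Let $\kappa_n$ be the normalized squared spectral norm of the error matrix, and let $b_n$ be the typical covariance of an error with the outcome and treatment residuals. We construct an estimator that is first-order equivalent to the oracle doubly robust estimator whenever $\sqrt n(\kappa_n+b_n)+q/p\to0$. We show that otherwise no estimator has this property uniformly over the model. When a small constant fraction of the proxies is invalid, the estimator attains the minimax rate $n^{-1/2}+\kappa_n+b_n$. It is computed from $O(\log n)$ convex programs, without sample splitting. An extension tolerates any fraction below one half if the remaining proxies are informative.

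## 1 Introduction

Observational studies often have hundreds of noisy measurements of a confounder that is itself unobserved. The more measurements there are, the harder it is to vouch for each. A past stock return may reflect anticipation of the treatment, a test score may have been used to assign it, and a survey item may have been recorded afterwards. Adjusting for such a variable can create bias.

Feng (2020, Theorem 4.2) established root-$n$ inference from many proxies in a nonlinear factor model. His estimator of the counterfactual mean $\theta$ of the treated satisfies

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_{\mathbb P}(1),\tag{1.1}$$

where $\varphi_i$ is the doubly robust influence function at the true confounders. We call (1.1) the *oracle expansion*. The theorem takes the measurement errors to be conditionally independent of each other and of the outcome and treatment. His supplement relaxes the second requirement through a high-level bias condition. It checks that condition in Gaussian examples with one endogenous proxy, and leaves several endogenous proxies and general nonlinear structures open (Section SA-2.2).

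This paper determines how far independence can be relaxed, and also allows proxies that obey no model. The conditions for (1.1) compare as follows.

| | Feng, Theorem 4.2 | This paper |
|---|---|---|
| Dependence among errors | none | $\kappa_n=o(n^{-1/2})$ |
| Dependence on outcome and treatment | none | $b_n=o(n^{-1/2})$ |
| Proxies with arbitrary values | none | $q=o(p)$ |
| Proxies needed, with independent errors | $p\gg\sqrt n(\log n)^{3/2}$ | $p\gg\sqrt n$ |
| Local principal components approximate the regression functions | assumed | not needed |

The first three conditions in the last column are also necessary.

The method starts from the fact that a fixed number of global principal components gives smooth coordinates for the confounders. Invalid proxies distort these coordinates. We therefore regress every proxy on the current coordinates and reweight the proxies so that the residuals have small spectral norm and small covariance with the outcome and treatment residuals. We then recompute the coordinates. Each round multiplies the distortion by $O(\sqrt{q/p})$, down to a floor set by the noise. The invalid proxies never have to be identified.

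The paper does not lower the smoothness requirement. With $r$ confounders we use $s>r/2$ derivatives and also need $s\ge2$. Earlier results for Lipschitz functions under stronger error assumptions are thus not special cases. Theorem 4.2(c) shows that our rate is impossible for $s<2$.

Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the main results, Section 5 treats large invalid fractions, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Besides Feng (2020), the closest work is Deaner, Hsiang and Zeleneev (2025), who obtain root-$n$ inference under Lipschitz continuity and weak serial dependence. Zhang (2026) adds selection on specified observed covariates, such as lagged outcomes, and relaxes the dimension restrictions by double cross-fitting. Agarwal and Singh (2021) allow errors correlated within units when covariates are approximately low rank. In these papers every proxy obeys the measurement model.

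Invalid proxies have been studied in proximal causal inference, where proxies have assigned roles (Yu, Shi and Tchetgen Tchetgen, 2025; Rakshit, Shi and Tchetgen Tchetgen, 2025). Jung (2026) uses a plurality vote over held-out proxy blocks. The majority rule for invalid instruments is developed in Kang et al. (2016). These results do not concern recovery of the oracle expansion from a growing number of proxies.

Several ingredients are borrowed. Fan and Liao (2022) observed, for linear factor models, that any well-spread projection of full rank can serve as a factor estimate. Fefferman et al. (2019) use principal components to reduce a manifold to bounded dimension. Reweighting under a spectral-norm certificate comes from robust mean estimation (Diakonikolas et al., 2016), and Xu, Caramanis and Sanghavi (2010) treat corrupted columns of low-rank matrices. Section 5 applies the resilience principle of Steinhardt, Charikar and Valiant (2018). The lower bounds use a small-error expansion in the spirit of Chesher (1991) and the contamination argument of Chen, Gao and Ren (2018). Our contribution is the contraction argument, with a criterion adapted to the causal score, and the resulting necessary and sufficient condition.

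## 2 Basic Framework

We observe an outcome $y_i=y_i(t_i)$, a treatment $t_i\in\{0,1\}$, covariates $z_i$ of fixed dimension and proxies $x_i\in\mathbb R^p$, for $i\in[n]$. The confounder $\alpha_i\in\mathbb R^r$ is latent. As in Feng (2020),

$$y_i(0)=\zeta_i+\epsilon_i,\qquad \zeta_i=\mu(\alpha_i)+z_i'\beta,$$
$$t_i=\psi(\lambda_i)+v_i,\qquad \lambda_i=e(\alpha_i)+z_i'\gamma.$$

Here $\psi$ is the logistic function, $\mu$ and $e$ are unknown, and $\epsilon_i$ and $v_i$ have mean zero given $(\alpha_i,z_i)$. The target is $\theta=\mathbb E[y_i(0)\mid t_i=1]$, and

$$\varphi_i=\frac{t_i(\zeta_i-\theta)+(1-t_i)\exp(\lambda_i)\epsilon_i}{\mathbb P(t_i=1)}.$$

### 2.1 Structure of the Proxies

There is an unknown set $B\subset[p]$ of *invalid* proxies such that

$$x_{il}=\eta_l(\alpha_i)+u_{il}\qquad\text{for all }i\in[n],\ l\notin B.\tag{2.1}$$

The functions $\eta=(\eta_1,\dots,\eta_p)'$ are unknown and nonrandom. Write $X$, $H$ and $U$ for the $n\times p$ matrices with entries $x_{il}$, $\eta_l(\alpha_i)$ and $u_{il}$, and $u_i'$ for the rows of $U$.

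Both $B$ and the entries of $X$ in the columns $B$ may depend on every other variable in the sample. For a proxy that never had a measurement model, one can set $\eta_l=0$ and $u_{il}=0$.

### 2.2 Notation

$\mathbb E_n$ is the average over $i\in[n]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and entrywise maximum norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\max}$.

For a function on Euclidean space, $\|g\|_s$ is the Hölder norm. It is the largest supremum norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest $(s+1-\lceil s\rceil)$-Hölder constant of a derivative of order $\lceil s\rceil-1$. For vector-valued functions we take the maximum over coordinates.

To accommodate unbounded outcomes, let $a_i=1+(1-t_i)|y_i|$ and $A=\operatorname{diag}(a_i)$. For a matrix $R$ with $n$ rows, put $\|R\|_a=\|AR\|/\sqrt n$.

## 3 Outline of Estimation Procedure

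The inputs are a smoothness index $s$, a dimension $d$, a radius $L$ and an upper bound $q$ on $|B|$. The first three do not change with $n$. The admissible proxy weights are

$$\mathcal W=\Big\{\operatorname{diag}(w):\ w\in[0,1]^p,\ \textstyle\sum_l(1-w_l)\le q\Big\}.$$

### 3.1 Step 1: Global Projection

Solve

$$\min\big\{\|XW-\tilde H\|:\ W\in\mathcal W,\ \|\tilde H\|_{\max}\le L\big\},\tag{3.1}$$

and call the minimizing matrix $\hat H$. Let $\Lambda\in\mathbb R^{n\times d}$ hold $d$ leading orthonormal left singular vectors of $\hat H$. Set $V=\hat H'\Lambda/\sqrt n$. Each row of $V$ has norm at most $L$.

### 3.2 Step 2: Iterated Reweighting

Start from the $n\times d$ matrix $F=0$, and write $f_i'$ for the rows of $F$. Repeat the following $\lceil\log_2n\rceil$ times.

**Fit.** Consider the indices

$$m_i=g(f_i)+z_i'\beta_1,\qquad\|g\|_s\le L,\quad\|\beta_1\|\le L.\tag{3.2}$$

Among them, let $(\hat\zeta_i)$ minimize $\mathbb E_n[(1-t_i)(y_i-m_i)^2]$, and let $(\hat\lambda_i)$ minimize $\mathbb E_n[\log(1+\exp m_i)-t_im_i]$. Form the residuals

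$$\begin{aligned}
\hat\tau_{i1}&=(1-t_i)(y_i-\hat\zeta_i),&\hat\tau_{i2}&=t_i-\psi(\hat\lambda_i),\\
\hat\tau_{i3}&=\exp(\hat\lambda_i)\hat\tau_{i1},&\hat\tau_{i4}&=t_i-(1-t_i)\exp(\hat\lambda_i).
\end{aligned}\tag{3.3}$$

**Reweight.** For a matrix $R$ with rows $R_{i\cdot}$, define

$$\hat D(R)=\|R\|_a^2+\max_{k\le4}\ \sup_{\|G\|_{s-1}\le1}\big\|\mathbb E_n[\hat\tau_{ik}G(f_i)R_{i\cdot}]\big\|.$$

Over $W\in\mathcal W$ and functions $g_1,\dots,g_p$ with $\|g_l\|_s\le L$, minimize

$$\hat D(R/\sqrt p),\qquad\text{where }R_{il}=w_lx_{il}-g_l(f_i).\tag{3.4}$$

**Update.** With the minimizing $W$, replace $F$ by $XWV/p$.

### 3.3 Step 3: Counterfactual Mean

Run the fit once more with the final $F$, and set

$$\hat\theta=\frac{\mathbb E_n[t_i\hat\zeta_i+\hat\tau_{i3}]}{\mathbb E_n[t_i]},\qquad
\hat\varphi_i=\frac{t_i(\hat\zeta_i-\hat\theta)+\hat\tau_{i3}}{\mathbb E_n[t_i]},\qquad
\hat\sigma^2=\mathbb E_n[\hat\varphi_i^2].$$

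When $q=0$, Step 2 reduces to $F=XV/p$.

**Remark 3.1 (Implementation).** Every minimization above is convex. The proofs use the Hölder balls and $\hat D$ only up to constant factors. Errors of order $1/n$ in function values or optimal values add $O_{\mathbb P}(1/n)$ to the bounds.

If $s>2$, we may lower $s$ slightly to a non-integer. Hölder balls are then equivalent to boxes of wavelet coefficients (Meyer, 1992), and $O(n\log n)$ coefficients determine a function at $n$ points to accuracy $1/n$. The supremum in $\hat D$ becomes an $\ell_\infty\to\ell_2$ matrix norm, which is within a constant factor of its semidefinite relaxation (Nesterov, 1998). With these substitutions the running time is polynomial in $(n,p)$. The constants grow quickly with $d$, and we make no claim about finite-sample performance.

## 4 Main Results

### 4.1 Assumptions

The distribution, $p$ and $q$ may change with $n$. The constants $M\ge1$, $\nu>0$ and $s$ are fixed, as is a compact convex set $\mathcal A\subset\mathbb R^r$ with nonempty interior.

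**Assumption 1 (Unconfoundedness and regularity).** The vectors $(y_i(0),t_i,\alpha_i,z_i)$ are i.i.d., and $y_i(0)$ is independent of $t_i$ given $(\alpha_i,z_i)$. The variable $\alpha_i$ lies in $\mathcal A$ and has density at least $1/M$ there. The quantities $\|z_i\|$, $\|\beta\|$, $\|\gamma\|$ and $\mathbb E[|\epsilon_i|^{2+\nu}\mid\alpha_i,z_i]$ are at most $M$.

**Assumption 2 (Smoothness and informativeness).** We have $s\ge2$ and $s>r/2$. The norms $\|\mu\|_s$, $\|e\|_s$ and $\|\eta\|_s$ are at most $M$, and

$$\|\eta(\alpha)-\eta(\tilde\alpha)\|/\sqrt p\ \ge\ \|\alpha-\tilde\alpha\|/M\qquad\text{for all }\alpha,\tilde\alpha\in\mathcal A.\tag{4.1}$$

Overlap follows because $\lambda_i$ is bounded.

**Remark 4.1.** Condition (4.1) follows from conditions (ii)–(iv) in Section SA-2.3 of Feng (2020), by Taylor expansion for close pairs and by his (iv) for distant pairs. His approximation bounds are of order $(K/n)^{s/r}$ with $K\gg\sqrt n$ neighbors, so they also deliver (1.1) when $s>r/2$. They rest on linear independence of the derivatives of $\eta$ up to the order of the approximation (Section SA-2.4). We do not need this. For example, $\eta$ may be linear for any $r$.

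**Assumption 3 (Errors).**

(a) $\mathbb E\|AU\|_{\mathrm F}^2\le Mnp$ and $\mathbb E\|AU\|^2\le\kappa_nnp$, where $\kappa_n\to0$.

(b) For some $\sigma$-field $\mathcal F\supseteq\sigma(\alpha_i,z_i:i\in[n])$, the vectors $(y_i(0),t_i,u_i)$ are independent over $i$ given $\mathcal F$, and

$$\mathbb E\,\mathbb E_n\Big[\big\|\mathbb E[v_iu_i\mid\mathcal F]\big\|+\big\|\mathbb E[(1-t_i)\epsilon_iu_i\mid\mathcal F]\big\|\Big]\le b_n\sqrt p.$$

Call $U$ *exogenous* if it is independent of $\{(\epsilon_i,v_i)\}$ given $\{(\alpha_i,z_i)\}$. In that case we may put $U$ in $\mathcal F$. Part (b) then holds with $b_n=0$, whatever the dependence of $U$ across units and proxies. With i.i.d. units, $\mathcal F$ can instead be generated by the confounders, and (b) restricts only conditional covariances.

**Assumption 4 (Invalid proxies).** Equation (2.1) holds with $|B|\le q$.

### 4.2 Theoretical Results

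**Theorem 4.1 (Causal inference).** *There is $d_0$ such that for each $d\ge d_0$ there is $L_0$, and for each $L\ge L_0$ there is $\bar q>0$, with the following property. Suppose that Assumptions 1–4 hold and $q/p\le\bar q$.*

*(a) The estimator satisfies*

$$\hat\theta-\theta=\mathbb E_n[\varphi_i]+O_{\mathbb P}\Big(\kappa_n+b_n+\sqrt{\tfrac q{np}}\Big)+o_{\mathbb P}(n^{-1/2}).$$

*(b) The oracle expansion (1.1) holds if*

$$\sqrt n\,(\kappa_n+b_n)+q/p\to0.\tag{4.2}$$

*If also $\liminf_n\mathbb E[\varphi_i^2]>0$, then $\sqrt n(\hat\theta-\theta)/\hat\sigma\rightsquigarrow\mathsf N(0,1)$.*

The thresholds depend only on the fixed constants of the model and on the preceding choices. The estimator uses neither $\kappa_n$ nor $b_n$. The next result gives primitive conditions on the errors.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold with $\nu>2$. Suppose that one of the following holds, with bounds uniform in $i$ and $n$.*

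*(i) $U$ is exogenous, its rows are independent given $\{\alpha_j\}$, and $\|\mathbb E[u_iu_i'\mid\{\alpha_j\}]\|$ and $\mathbb E(\|u_i\|/\sqrt p)^{2+\nu}$ are bounded.*

*(ii) The vectors $(y_i(0),t_i,\alpha_i,z_i,u_i)$ are i.i.d., $\|\mathbb E[a_i^2u_iu_i']\|$ and $\mathbb E(a_i\|u_i\|/\sqrt p)^{2+\nu}$ are bounded, and Assumption 3(b) holds with $b_n=o(n^{-1/2})$.*

*Under Assumption 4, the conclusions of Theorem 4.1(b) then hold if $p/\sqrt n\to\infty$ and $q/p\to0$.*

Case (i) contains Feng's independent errors with bounded conditional moments.

**Remark 4.2 (Several endogenous proxies).** In Feng's Gaussian example, suppose $q$ of the errors have covariance $q^{-1/2}/2$ with $\epsilon_i$. His bias term is then $\mathbb E[\epsilon_i\mid\bar u_i]=\sqrt q\,\bar u_i/2$, where $\bar u_i$ is the average error. Its variance is $q/(4p)$, so the rate condition in his supplement requires $q=o(p/\sqrt n)$. Corollary 4.1 allows $q=o(p)$, with dependence of any strength.

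We turn to necessity. Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–4 with given $(\kappa_n,b_n,q)$, with $\mathcal A=[0,1]^r$, no covariates $z_i$, and a sufficiently large fixed $M$.

**Theorem 4.2 (Necessity).** *Suppose that $1/n+1/p\le\kappa_n\to0$ and $b_n\le\sqrt{\kappa_n}$.*

*(a) There is $c>0$ such that, for all large $n$ and every estimator $\check\theta$,*

$$\sup_{\mathbb P\in\mathcal P_n}\mathbb P\big(|\check\theta-\theta|\ge c\,(n^{-1/2}+\kappa_n+b_n)\big)\ge1/4.$$

*(b) An estimator satisfying (1.1) along every sequence of laws in $\mathcal P_n$ exists if and only if (4.2) holds.*

*(c) If the Hölder bounds are imposed with $0<s<2$ instead, then (a) holds with the rate $\kappa_n^{2s/(s+2)}$, even for $b_n=q=0$.*

The order $1/n+1/p$ is that of $\kappa_n$ for i.i.d. Gaussian errors and bounded outcomes. The restriction on $b_n$ loses nothing, since Theorem 4.1 also holds with $\sqrt{\kappa_n}$ in place of $b_n$ (see Lemma A.3).

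For $b_n=0$ and $\kappa_n\asymp1/p$, the laws used to prove (a) satisfy condition (i) of Corollary 4.1. Hence $p\gg\sqrt n$ is necessary once errors may be weakly correlated across proxies. We do not claim that it is necessary under exact independence.

## 5 Extension: Up to One Half of the Proxies Invalid

The restriction $q/p\le\bar q$ can be removed at the cost of a combinatorial search. For $S\subset[p]$, let $\hat\theta_S$ be the estimator of Section 3, run with input $q=0$ after setting the columns outside $S$ to zero. Choose a set $T$ of size $p-q$ to minimize the diameter of

$$\{\hat\theta_S:\ S\subset T,\ |S|=p-2q\},$$

and let $\tilde\theta$ be any element of this set.

**Theorem 5.1 (Majority rule).** *Let Assumptions 1–4 hold with $q<p/2$, $d\ge d_0$ and $L\ge L_0$. Suppose that (4.1) still holds after any $2q$ coordinates of $\eta$ are set to zero. Then*

$$\tilde\theta-\theta=O_{\mathbb P}(n^{-1/2}+\kappa_n+b_n).$$

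*Conversely, in the setting of Theorem 4.2, no estimator is uniformly consistent over $\mathcal P_n$ if $q\ge p/2$.*

For example, if $r=1$ and all $|\eta_l'|$ are bounded below by a positive constant, any fixed invalid fraction below one half is allowed.

## 6 Conclusion

In smooth nonlinear factor models, oracle inference needs three things from the errors and the invalid proxies. The normalized squared spectral norm of the errors must be $o(n^{-1/2})$. Their typical covariance with the outcome and treatment residuals must be $o(n^{-1/2})$. The invalid fraction must vanish, at any rate. Data-driven choice of $(d,L,q)$, and a polynomial-time method for fractions near one half, remain open.

## Appendix: Proofs

### A.1 Additional Notation and Preliminary Facts

$C$ denotes constants depending only on the fixed constants of the model and on $(d,L)$. Define $\tau_{ik}$ as in (3.3), with $(\zeta_i,\lambda_i)$ in place of their estimates:

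$$\tau_{i1}=(1-t_i)\epsilon_i,\quad\tau_{i2}=v_i,\quad\tau_{i3}=\exp(\lambda_i)\tau_{i1},\quad\tau_{i4}=(1+\exp\lambda_i)v_i.$$

Then $\mathbb E[\tau_{ik}\mid\alpha_i,z_i]=0$ and $|\tau_{ik}|\le Ca_i$. The infeasible counterpart of $\hat D$ is

$$D(R)=\|R\|_a^2+\|R\|_*,\qquad\|R\|_*=\max_{k\le4}\sup_{\|G\|_{s-1}\le1}\big\|\mathbb E_n[\tau_{ik}G(\alpha_i)R_{i\cdot}]\big\|.$$

We have $\|R\|_*\le C\|R\|_a$ and $D(R+\tilde R)\le2D(R)+2D(\tilde R)$. For $\bullet\in\{a,*\}$ and $R$ with $p$ columns,

$$\|RQ\|_\bullet\le\|R\|_\bullet\|Q\|,\qquad\|R/\sqrt p\|_\bullet\le\max_l\|R_{\cdot l}\|_\bullet.\tag{A.1}$$

Write $\bar U=U/\sqrt p$, $Q_0=H'/\sqrt{np}$ and $\rho_n=\|\bar U\|_a+\sqrt{q/p}$. Note that $\|Q_0\|_{\mathrm F}\le M$ and $\mathbb E\|\bar U\|_a^2\le\kappa_n$.

We use two standard facts for $s'\ge1$. First, products and compositions of functions with bounded $\|\cdot\|_{s'}$ norm have bounded $\|\cdot\|_{s'}$ norm. Second, a bounded ball in this norm has entropy at most $Cx^{-r/s'}$ at radius $x$ in the supremum norm on $\mathcal A$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Classes with such a uniform entropy bound obey a uniform law of large numbers.

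Let $\mathcal K=\{g:\|g\|_s\le M,\ \sup_{\mathcal A}\|\nabla g\|\ge1/M\}$. By Arzelà–Ascoli, $\mathcal K$ is relatively compact in $C^1(\mathcal A)$, and no limit point vanishes identically on $\mathcal A$. Hence $\inf_{\mathcal K}\int_{\mathcal A}g^2>0$. (Feng makes a similar step when verifying condition (v) of his Section SA-2.3.) The density bound and the uniform law of large numbers give $c_1>0$, depending only on $(M,s,\mathcal A)$, such that with probability tending to one

$$\mathbb E_n[g(\alpha_i)^2]\ge(4Mc_1)^2\qquad\text{for all }g\in\mathcal K.\tag{A.2}$$

Set $d_0=\lceil c_1^{-2}\rceil$. Call $\phi:\mathbb R^r\to\mathbb R^d$ an *embedding* if $\|\phi\|_s\le M^2+1$ and $\|\phi(\alpha)-\phi(\tilde\alpha)\|\ge c_1\|\alpha-\tilde\alpha\|$ on $\mathcal A$. Write $[\phi]$ for the $n\times d$ matrix with rows $\phi(\alpha_i)'$.

### A.2 Technical Lemmas

**Lemma A.1 (Inversion).** *For every embedding $\phi$ there is $\chi:\mathbb R^d\to\mathbb R^r$ with $\chi(\phi(\alpha))=\alpha$ on $\mathcal A$. The norm $\|\chi\|_s$ is bounded by a constant depending only on $(M,s,\mathcal A,d)$.*

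*Proof.* Fix $\alpha\in\mathcal A$. The Jacobian $\nabla\phi(\alpha)$ has smallest singular value at least $c_1$. This is immediate at interior points and follows at the boundary by continuity. Its pseudoinverse $P$ thus has $\|P\|\le1/c_1$.

Since $\nabla\phi$ is Lipschitz, the Jacobian of $P\phi$ is within $1/2$ of the identity on a ball around $\alpha$ of fixed radius $x_0$. By the inverse function theorem, $P\phi$ is injective on this ball, and its image contains the ball of radius $x_0/2$ around $P\phi(\alpha)$. The inverse has bounded $s$-Hölder norm there.

Hence $\chi_\alpha(f)=(P\phi)^{-1}(Pf)$ is defined for $\|f-\phi(\alpha)\|<c_1x_0/2$. If $f=\phi(\tilde\alpha)$ lies in this last ball and $\tilde\alpha\in\mathcal A$, then $\|\tilde\alpha-\alpha\|<x_0/2$, and so $\chi_\alpha(f)=\tilde\alpha$.

Take a maximal $c_1x_0/8$-separated subset of $\phi(\mathcal A)$. It has bounded size. Glue the corresponding maps $\chi_\alpha$ with cutoffs of bounded norm that are supported in their domains and sum to one on $\phi(\mathcal A)$. ∎

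Choose $L_0\ge M$ so that $\|g\circ\chi\|_s\le L_0$ for every such $\chi$ whenever $\|g\|_s\le M$. From now on $d\ge d_0$ and $L\ge L_0$.

**Lemma A.2 (Projection).** *Let $V_0=H'\Lambda/\sqrt n$ and $\phi_0=V_0'\eta/p$. Then $\|V-V_0\|\le C\rho_n\sqrt p$ and $\|\phi_0\|_s\le M^2$. If (A.2) holds and $\rho_n$ is below a small constant, then $\|\phi_0(\alpha)-\phi_0(\tilde\alpha)\|\ge2c_1\|\alpha-\tilde\alpha\|$ on $\mathcal A$.*

*Proof.* Let $J=\operatorname{diag}(1\{l\notin B\})$. The pair $(J,HJ)$ is feasible in (3.1), so the solution $(W,\hat H)$ has $\|XW-\hat H\|\le\|U\|$. By (2.1),

$$\hat H-H=(\hat H-H)(I-J)+(\hat H-XW)J+UWJ-H(I-W)J.$$

Therefore

$$\|\hat H-H\|\le2L\sqrt{nq}+2\|U\|+M\sqrt{nq}\le C\rho_n\sqrt{np}.$$

This gives the first claim. The second holds because the rows of $V_0$ have norm at most $M$.

The $(d+1)$th singular value of $H$ is at most $\|H\|_{\mathrm F}/\sqrt d$. By Weyl's inequality, for small $\rho_n$,

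$$\|(I-\Lambda\Lambda')H\|\le M\sqrt{np/d}+2\|\hat H-H\|\le2Mc_1\sqrt{np}.$$

For $\alpha\ne\tilde\alpha$ in $\mathcal A$, let $x$ be the unit vector in the direction $\eta(\alpha)-\eta(\tilde\alpha)$, and put $g=x'\eta/\sqrt p$. Then $\|g\|_s\le M$. Also $g(\alpha)-g(\tilde\alpha)\ge\|\alpha-\tilde\alpha\|/M$ by (4.1), so $g\in\mathcal K$ by convexity of $\mathcal A$.

Now (A.2) gives $\|Hx\|\ge4Mc_1\sqrt{np}$, and hence $\|\Lambda'Hx\|\ge2Mc_1\sqrt{np}$. It follows that

$$\|\phi_0(\alpha)-\phi_0(\tilde\alpha)\|=\frac{\|\Lambda'Hx\|}{\sqrt{np}}\cdot\frac{\|\eta(\alpha)-\eta(\tilde\alpha)\|}{\sqrt p}\ge2c_1\|\alpha-\tilde\alpha\|.\qquad∎$$

**Lemma A.3 (Errors).** *We have*

$$\|\bar U\|_*=O_{\mathbb P}(\kappa_n+b_n+n^{-1/2}),\qquad\|\bar UQ_0\|_*=O_{\mathbb P}(\kappa_n+b_n)+o_{\mathbb P}(n^{-1/2}).$$

*Both quantities are also $O_{\mathbb P}(\sqrt{\kappa_n})$.*

*Proof.* The last claim follows from $\|\cdot\|_*\le C\|\cdot\|_a$. For the others, fix $k$ and $Q\in\{I,Q_0\}$, and let $Z=\operatorname{diag}(\tau_{ik})\bar UQ$. Since $Q$ is $\mathcal F$-measurable, the rows of $Z$ are independent given $\mathcal F$.

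By Assumption 3(b), the conditional means of these rows contribute at most $Cb_n$ to $\mathbb E\sup_G\|\mathbb E_n[G(\alpha_i)Z_{i\cdot}]\|$. By conditional symmetrization, the centered part contributes at most $C\,\mathbb E\sup_GY(G)$, where

$$Y(G)=\|\mathbb E_n[N_iG(\alpha_i)Z_{i\cdot}]\|$$

and the $N_i$ are independent standard normal multipliers.

Condition on everything except the $N_i$. If $|G|\le x$ on $\mathcal A$, then $Y(G)$ has mean at most $x\|Z\|_{\mathrm F}/n$ and is $x\|Z\|/n$-Lipschitz in $(N_i)$. By Gaussian concentration, the expected maximum over $m$ such functions is at most

$$x\big(\|Z\|_{\mathrm F}+\sqrt{2\log m}\,\|Z\|\big)/n.$$

The expected supremum over all such functions is at most $x\|Z\|/\sqrt n$.

Since $s-1\ge s/2>r/4$, we can fix $\varsigma\in(2,4)$ with $\varsigma\ge r/(s-1)$. Chain from the zero function along $2^{-j}$-nets, whose log sizes are at most $C2^{j\varsigma}$. Stop at $j_0$ with $2^{j_0}\asymp n^{1/\varsigma}$. The conditional expectation of $\sup_GY(G)$ is then at most

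$$\frac Cn\sum_{j\le j_0}2^{-j}\big(\|Z\|_{\mathrm F}+2^{j\varsigma/2}\|Z\|\big)+\frac{2^{-j_0}\|Z\|}{\sqrt n}\le C\Big(\frac{\|Z\|_{\mathrm F}}n+\frac{\|Z\|}{n^{1/2+1/\varsigma}}\Big).$$

By Assumption 3(a), $\mathbb E\|Z\|\le C\sqrt{n\kappa_n}$. For $Q=I$ we have $\mathbb E\|Z\|_{\mathrm F}\le C\sqrt n$. For $Q=Q_0$ we have $\mathbb E\|Z\|_{\mathrm F}\le C\sqrt{n\kappa_n}$, because $\|Q_0\|_{\mathrm F}\le M$. Finally, $\sqrt{\kappa_n}\,n^{-1/\varsigma}\le\kappa_n+n^{-2/\varsigma}$ and $2/\varsigma>1/2$. ∎

Let $\mathcal G_0=\{g(\alpha)+z'\beta_1:\|g\|_s\le C_0,\ \|\beta_1\|\le C_0\}$. Take $C_0\ge L+M$ large enough to bound $\|g\circ\phi\|_s+M$ for all embeddings $\phi$ and all $\|g\|_s\le L$. Put $\mathcal G=\mathcal G_0\cup\{\exp(h)-1:h\in\mathcal G_0\}$, and write $h_i=h(\alpha_i,z_i)$.

Let $8c_0\in(0,1/4]$ be the minimum of $\psi'$ on $[-L-LM,L+LM]$. Define

$$\omega_n=\max_{k\le4}\sup_{h\in\mathcal G}\Big\{|\mathbb E_n[\tau_{ik}h_i]|-c_0\mathbb E_n[(1-t_i)h_i^2]\Big\}\ \ge0.$$

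**Lemma A.4 (Empirical process).** *We have $\omega_n=o_{\mathbb P}(n^{-1/2})$. Uniformly over $\mathcal G$, both $\mathbb E[h_i^2]$ and $\mathbb E_n[h_i^2]$ are at most $C\,\mathbb E_n[(1-t_i)h_i^2]+o_{\mathbb P}(1)$.*

*Proof.* The class $\mathcal G$ is uniformly bounded, and its supremum-norm covering numbers satisfy $\log N(x)\le Cx^{-r/s}$. The second claim follows from the uniform law of large numbers and overlap.

Since $r/s<2$, symmetrization and Dudley's bound give

$$\mathbb E\sup_{h,\tilde h\in\mathcal G:\ \|h-\tilde h\|_\infty\le x}\sqrt n\,|\mathbb E_n[\tau_{ik}(h_i-\tilde h_i)]|\le Cx^{1-r/(2s)}.$$

In particular $\sup_{\mathcal G}|\mathbb E_n[\tau_{ik}h_i]|=O_{\mathbb P}(n^{-1/2})$. Every $h$ that makes the expression in braces positive therefore has $\mathbb E_n[(1-t_i)h_i^2]=O_{\mathbb P}(n^{-1/2})$, uniformly. By the second claim, there is a sequence $x_n\to0$ such that, with probability tending to one, all these $h$ satisfy $\mathbb E[h_i^2]\le x_n^2$.

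Cover this subclass by an $x$-net of its own elements. Over the subclass,

$$\mathbb E\sup\sqrt n\,|\mathbb E_n[\tau_{ik}h_i]|\le Cx^{1-r/(2s)}+CN(x/2)\,x_n.$$

Let $n\to\infty$ and then $x\to0$. ∎

The next two lemmas are deterministic. They therefore apply to embeddings that depend on the data.

**Lemma A.5 (Fitting on perturbed coordinates).** *Let $F=[\phi]+\Xi$ for an embedding $\phi$, and put $\delta=D(\Xi)+\omega_n$. Compute the fits and $\hat D$ from $F$.*

*(a) If $\|g\|_s\le L$, the vector $\Delta_g$ with entries $g(f_i)-g(\phi(\alpha_i))$ satisfies $D(\Delta_g)\le C\delta$.*

*(b) $\mathbb E_n[(1-t_i)(\hat\zeta_i-\zeta_i)^2+(\hat\lambda_i-\lambda_i)^2]\le C\delta$.*

*(c) For every $R$, $D(R)\le C(\hat D(R)+\delta)$ and $\hat D(R)\le C(D(R)+\delta)$.*

*(d) $|\mathbb E_n[t_i\hat\zeta_i+\hat\tau_{i3}]-\mathbb E_n[t_i\zeta_i+\tau_{i3}]|\le C\delta$.*

*Proof.* Let $\xi_i'$ be the rows of $\Xi$. Then $\mathbb E_n[a_i^2\|\xi_i\|^2]\le d\|\Xi\|_a^2\le C\delta$.

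(a) Lipschitz continuity gives $\|\Delta_g\|_a^2\le C\delta$. Since $s\ge2$,

$$\Big|\Delta_{g,i}-\sum_{j\le d}(\partial_jg)(\phi(\alpha_i))\,\xi_{ij}\Big|\le C\|\xi_i\|^2.$$

If $\|G\|_{s-1}\le1$, then $\|G\cdot(\partial_jg\circ\phi)\|_{s-1}\le C$. Hence

$$\|\Delta_g\|_*\le C\|\Xi\|_*+C\,\mathbb E_n[a_i\|\xi_i\|^2]\le C\delta.$$

(b) Let $m$ be an index in (3.2), and let $m^0$ be $\zeta$ or $\lambda$. Then $m_i-m_i^0=h_i+\Delta_{g,i}$ for some $h\in\mathcal G_0$. By (a) and the definition of $\omega_n$, for every $k$,

$$|\mathbb E_n[\tau_{ik}(m_i-m_i^0)]|\le C\delta+2c_0\mathbb E_n[(1-t_i)(m_i-m_i^0)^2].\tag{A.3}$$

The least squares loss of $m$, minus that of $\zeta$, equals

$$\mathbb E_n[(1-t_i)(m_i-\zeta_i)^2]-2\,\mathbb E_n[\tau_{i1}(m_i-\zeta_i)].$$

The logistic loss of $m$, minus that of $\lambda$, equals

$$\tfrac12\mathbb E_n[\psi'(\bar m_i)(m_i-\lambda_i)^2]-\mathbb E_n[\tau_{i2}(m_i-\lambda_i)],$$

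for intermediate values $\bar m_i$ with $8c_0\le\psi'(\bar m_i)\le1/4$.

By Lemma A.1, the choices $(\mu\circ\chi,\beta)$ and $(e\circ\chi,\gamma)$ are feasible. For them $h=0$, so their excess losses are at most $C\delta$ by (a). The same bound holds for the minimizers. Combining it with (A.3) gives

$$(1-4c_0)\,\mathbb E_n[(1-t_i)(\hat\zeta_i-\zeta_i)^2]\le C\delta,\qquad2c_0\,\mathbb E_n[(\hat\lambda_i-\lambda_i)^2]\le C\delta.$$

(c) Let $G$ be a function on $\mathbb R^d$ with $\|G\|_{s-1}\le C$. It is bounded and Lipschitz, so

$$|\hat\tau_{ik}G(f_i)-\tau_{ik}G(\phi(\alpha_i))|\le Ca_i\big\{(1-t_i)|\hat\zeta_i-\zeta_i|+|\hat\lambda_i-\lambda_i|+\|\xi_i\|\big\}.$$

By (b) and the definition of the spectral norm,

$$\big\|\mathbb E_n[\{\hat\tau_{ik}G(f_i)-\tau_{ik}G(\phi(\alpha_i))\}R_{i\cdot}]\big\|\le C\sqrt\delta\,\|R\|_a\le C(\delta+\|R\|_a^2).$$

The bound on $\hat D$ follows because $\|G\circ\phi\|_{s-1}\le C$. For the bound on $D$, take a test function $G_0$ on $\mathbb R^r$ and apply the display to $G=G_0\circ\chi$.

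(d) The difference equals

$$\mathbb E_n[\tau_{i4}(\hat\zeta_i-\zeta_i)]-\mathbb E_n[(1-t_i)(\exp\hat\lambda_i-\exp\lambda_i)(\hat\zeta_i-\zeta_i)]+\mathbb E_n[\tau_{i3}\{\exp(\hat\lambda_i-\lambda_i)-1\}].$$

The first term is at most $C\delta$ in absolute value by (A.3) and (b). So is the second, by Cauchy–Schwarz and (b).

For the third, write $\hat\lambda-\lambda=h+\Delta_g$. Then $\mathbb E_n[h_i^2]\le C\delta$ by (a) and (b). Both summands are bounded, so

$$\big|\exp(h_i+\Delta_{g,i})-1-(\exp h_i-1)-\Delta_{g,i}\big|\le C|\Delta_{g,i}|\,(|h_i|+|\Delta_{g,i}|).$$

The term $\exp h_i-1$ contributes at most $\omega_n+C\,\mathbb E_n[h_i^2]$. The term $\Delta_{g,i}$ contributes at most $\|\Delta_g\|_*$. The remainder contributes at most $C\|\Delta_g\|_a\sqrt\delta$. Each of these is at most $C\delta$. ∎

**Lemma A.6 (Contraction).** *There are constants $\bar\rho\in(0,1)$ and $C_1$ with the following property. Suppose that (A.2) holds and $\rho_n\le\bar\rho$. If $F=[\phi]+\Xi$ for an embedding $\phi$, then one round of Step 2 returns $F^+=[\phi^+]+\Xi^+$, where $\phi^+$ is an embedding and*

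$$D(\Xi^+)\le C_1\sqrt{q/p}\;D(\Xi)+C_1\Omega_n,$$

$$\Omega_n=\|\bar U\|_a^2+\|\bar UQ_0\|_*+\rho_n\|\bar U\|_*+\omega_n.$$

*Proof.* Let $\delta$ be as in Lemma A.5 and $J$ as in Lemma A.2.

*The residual matrix.* In (3.4), the choice $W=J$ with $g_l=\eta_l\circ\chi$ for $l\notin B$ and $g_l=0$ for $l\in B$ is feasible. Its residual matrix has columns $U_{\cdot l}-\Delta_{g_l}$ for $l\notin B$, and zero otherwise. After division by $\sqrt p$, its $D$-value is at most $C(D(\bar U)+\delta)$, by (A.1) and Lemma A.5(a). Apply Lemma A.5(c) in both directions. The residual matrix $R$ of the minimizer then satisfies

$$D(R/\sqrt p)\le C(D(\bar U)+\delta).\tag{A.4}$$

*The decomposition.* From now on $(W,g_1,\dots,g_p)$ is the minimizer. Let $\Delta$ have columns $\Delta_{g_l}$, and put $\tilde V=WJV$. For $l\notin B$ use (2.1). For $l\in B$ use the identity

$$w_lx_{il}=g_l(\phi(\alpha_i))+\Delta_{il}+R_{il}.$$

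This gives $XWV/p=[\phi^+]+\Xi^+$, where

$$\phi^+=\frac{\tilde V'\eta}p+\frac1p\sum_{l\in B}V_{l\cdot}'\,(g_l\circ\phi),\qquad\Xi^+=\frac{U\tilde V}p+\frac{(\Delta+R)(I-J)V}p.$$

*The new embedding.* We have $\|\tilde V-V\|_{\mathrm F}\le L\sqrt{2q}$, so $\|\tilde V-V_0\|\le C\rho_n\sqrt p$ by Lemma A.2. Therefore

$$\|\phi^+-\phi_0\|_s\le C\rho_n+Cq/p\le C\rho_n,$$

with a constant that does not depend on $\phi$. By Lemma A.2, $\phi^+$ is an embedding if $\bar\rho$ is small.

*The new error.* Since $UV_0/p=\bar UQ_0\Lambda$ and $\|\Lambda\|=1$, (A.1) gives

$$D(U\tilde V/p)\le L^2\|\bar U\|_a^2+\|\bar UQ_0\|_*+C\rho_n\|\bar U\|_*\le C\Omega_n.$$

Next, $\|(I-J)V\|/\sqrt p\le L\sqrt{q/p}\le1$ for small $\bar\rho$. By (A.1), (A.4) and Lemma A.5(a),

$$D\big((\Delta+R)(I-J)V/p\big)\le C\sqrt{q/p}\,\big(D(\bar U)+D(\Xi)+\omega_n\big).$$

As $\sqrt{q/p}\,(D(\bar U)+\omega_n)\le\Omega_n$, the lemma follows. ∎

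### A.3 Proof of Theorem 4.1

Choose $\bar q$ with $\sqrt{\bar q}\le\bar\rho/2$ and $C_1\sqrt{\bar q}\le1/2$. Since $\kappa_n\to0$, the hypotheses of Lemma A.6 hold with probability tending to one.

(a) The initial value is $F=0=[\phi_0]-[\phi_0]$. Here $\phi_0$ is an embedding, and $D([\phi_0])\le C\,\mathbb E_n[a_i^2]$. After $\lceil\log_2n\rceil$ rounds, $F=[\phi]+\Xi$ for an embedding $\phi$, with

$$D(\Xi)\le C\,\mathbb E_n[a_i^2]/n+2C_1\Omega_n.$$

Let $\bar\theta=\mathbb E_n[t_i\zeta_i+\tau_{i3}]/\mathbb E_n[t_i]$. Lemma A.5(d) gives

$$|\hat\theta-\bar\theta|\le C\big(\mathbb E_n[a_i^2]/n+\Omega_n\big)/\mathbb E_n[t_i].\tag{A.5}$$

By Lemma A.3 and $\|\bar U\|_a=O_{\mathbb P}(\sqrt{\kappa_n})=o_{\mathbb P}(1)$,

$$\Omega_n=O_{\mathbb P}\big(\kappa_n+b_n+\sqrt{q/(np)}\big)+o_{\mathbb P}(n^{-1/2}).$$

Finally,

$$\bar\theta-\theta=\frac{\mathbb P(t_i=1)}{\mathbb E_n[t_i]}\,\mathbb E_n[\varphi_i]=\mathbb E_n[\varphi_i]+O_{\mathbb P}(1/n).$$

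(b) Part (a) and (4.2) give (1.1). Write $\hat\zeta-\zeta=h+\Delta_g$. By Lemma A.5(a,b) and the second claim of Lemma A.4,

$$\mathbb E_n[(\hat\zeta_i-\zeta_i)^2+(\hat\lambda_i-\lambda_i)^2]=o_{\mathbb P}(1).$$

These differences are bounded and $\mathbb E_n[a_i^{2+\nu}]=O_{\mathbb P}(1)$. Hölder's inequality thus yields $\mathbb E_n[(\hat\varphi_i-\varphi_i)^2]=o_{\mathbb P}(1)$. Since $\mathbb E|\varphi_i|^{2+\nu}\le C$, we obtain $\hat\sigma^2=\mathbb E[\varphi_i^2]+o_{\mathbb P}(1)$. Lyapunov's central limit theorem completes the proof. ∎

### A.4 Proof of Corollary 4.1

A matrix $Z$ with $n\ge2$ independent rows $Z_i'$ satisfies

$$\mathbb E\|Z\|^2\le2\Big\|\sum_i\mathbb E[Z_iZ_i']\Big\|+C\log n\ \mathbb E\max_i\|Z_i\|^2$$

(Vershynin, 2012, Theorem 5.48 and Remark 5.49). In both cases the moment conditions give $\mathbb E\|AU\|_{\mathrm F}^2\lesssim np$ and

$$\mathbb E\max_ia_i^2\|u_i\|^2\le\Big(\sum_i\mathbb E(a_i\|u_i\|)^{2+\nu}\Big)^{2/(2+\nu)}\lesssim p\,n^{2/(2+\nu)}.$$

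In case (ii), apply the matrix inequality to $AU$. In case (i), first apply it to $AU$ conditionally on $U$ and the confounders, where its first term is at most $C\|U\|^2$. Then apply it to $U$ conditionally on $\{\alpha_j\}$.

Either way, after enlarging $M$, Assumption 3(a) holds with

$$\kappa_n\lesssim1/p+n^{-\nu/(2+\nu)}\log n=o(n^{-1/2}).$$

In case (i), $b_n=0$ by exogeneity. Thus (4.2) holds in both cases. ∎

### A.5 Proof of Theorem 4.2

*Step 1: Two models for the same outcome and treatment.* We drop the unit index, write $\alpha^1$ for the first coordinate of $\alpha$, and put $\pi(x)=(1+x)/3$. In the first model, $\alpha$ is uniform on $[0,1]^r$. Given $\alpha$, the variables $t$ and $y(0)$ are independent Bernoulli with mean $\pi(\alpha^1)$. We set $y(1)=0$.

Fix a smooth function $g\not\equiv0$ with values in $[0,1]$ and support in $[1/4,3/4]$. For $\delta\in[0,1]$ and $0<h\le1/8$, draw $\xi\in\{-1,0,1\}$ with

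$$\mathbb P(\xi=\pm1\mid\alpha,t,y(0))=g(\alpha^1)(1\mp\delta v)/2.$$

Let $\alpha_\dagger$ be $\alpha$ with $h\xi$ added to its first coordinate.

Put $\pi_1=\pi$ and $\pi_0=1-\pi$. For smooth $f$, the measure $\mathbb E[f(\alpha^1)1\{t=j,\ \alpha_\dagger^1\in dx\}]$ has density

$$T_jf(x)=[f\pi_j(1-g)](x)+\tfrac12\sum_\pm\big[f\pi_jg\{1\mp\delta(j-\pi)\}\big](x\mp h).$$

This equals $f\pi_j+O(h)$ in every $C^k$ norm. Hence $\alpha_\dagger$ has density $1+O(h)$. Moreover, the functions

$$\pi_\dagger(x)=\mathbb P(t=1\mid\alpha_\dagger^1=x)=\frac{T_11}{T_01+T_11}(x),\qquad\mu_\dagger(x)=\mathbb E[y\mid\alpha_\dagger^1=x,t=0]=\frac{T_0\pi}{T_01}(x)$$

both equal $\pi+O(h)$ in every $C^k$ norm.

The second model has confounder $\alpha_\dagger$ and the same $(t,y)$. For treated units, its unobserved $y(0)$ is a fresh Bernoulli draw with mean $\mu_\dagger(\alpha_\dagger^1)$. Denote its target by $\theta_\dagger$.

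In both models, let $\eta_l$ cycle through the $r$ coordinate functions. For $p\ge r$ and $h$ below a constant $h_0$, both models satisfy Assumptions 1 and 2, after extending all functions smoothly outside $\mathcal A$.

*Step 2: The gap.* Since $\pi$ is linear,

$$\mu_\dagger(x)=\pi(x)-\tfrac h3\,\mathbb E[\xi\mid\alpha_\dagger^1=x,t=0].$$

Define the odds $\mathsf o=\pi/(1-\pi)$ and $\mathsf o_\dagger=\pi_\dagger/(1-\pi_\dagger)$. As $\mathbb P(t=1)=1/2$,

$$\theta-\theta_\dagger=2\,\mathbb E[t\{\pi(\alpha^1)-\mu_\dagger(\alpha_\dagger^1)\}]=\tfrac{2h}3\,\mathbb E\big[\xi\{(1-t)\mathsf o_\dagger(\alpha_\dagger^1)-t\}\big].$$

By Step 1, $\mathsf o_\dagger=\mathsf o+O(h)$ in $C^2$, and so

$$\mathsf o_\dagger(\alpha_\dagger^1)=\mathsf o_\dagger(\alpha^1)+h\xi\,\mathsf o'(\alpha^1)+O(h^2).$$

Also $\mathbb E[\xi\mid\alpha,t]=-\delta g(\alpha^1)v$ and $\mathbb E[\xi^2\mid\alpha,t]=g(\alpha^1)$. After decreasing $h_0$ if necessary, we obtain

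$$\theta-\theta_\dagger=\frac{2h}3\Big\{\delta\int g\pi+h\int\frac g{3(1-\pi)}+O(\delta h+h^2)\Big\}\ge c\,(\delta h+h^2).\tag{A.6}$$

*Step 3: Part (a).* Take $h=\sqrt{\kappa_n}/4$ and $\delta=b_n/\sqrt{\kappa_n}$. Let

$$x_{il}=\eta_l(\alpha_{\dagger i})+N_{il}/8,$$

where $N$ is an independent matrix of standard normal entries. No proxy is invalid, and the observed data are identical in the two models.

In the second model $U=N/8$. In the first, $U$ has the additional term $h\xi_i$ in the columns that measure $\alpha^1$. We have $a_i\le2$ and $\mathbb E\|N\|^2\le(\sqrt n+\sqrt p)^2+1\le3(n+p)$. Thus, in both models,

$$\mathbb E\|AU\|^2\le8h^2np+\tfrac38(n+p)\le\kappa_nnp.$$

The Frobenius bound is immediate. Let $\mathcal F$ be generated by the confounders of the model in question. Then $\mathbb E[(1-t_i)\epsilon_iu_i\mid\mathcal F]=0$ and $\|\mathbb E[v_iu_i\mid\mathcal F]\|\le\delta h\sqrt p\le b_n\sqrt p$.

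So both models lie in $\mathcal P_n$. By (A.6), their targets differ by at least $c(\kappa_n+b_n)/16$. Under one of them, any estimator misses by half this gap with probability at least $1/2$.

For the term $n^{-1/2}$, compare $\mu\equiv1/2$ with $\mu\equiv1/2+c/\sqrt n$, using Bernoulli outcomes and $U=N/8$. For small $c$, the two data laws are within total variation distance $1/2$. Le Cam's two-point bound then gives an error of at least $c/(2\sqrt n)$ with probability at least $1/4$. Taking the larger of the two gaps proves (a).

*Step 4: Part (b).* Sufficiency is Theorem 4.1(b). Conversely, suppose that $\check\theta$ satisfies (1.1) along every sequence. In the models of Step 1, the differences $\varphi_i-\varphi_{\dagger i}$ are i.i.d., centered and bounded by $Ch$. Whenever $h\to0$, their average is $o_{\mathbb P}(n^{-1/2})$.

Suppose both models lie in $\mathcal P_n$ and their data coincide with probability at least $0.9$. Subtracting the two expansions then forces $\sqrt n(\theta-\theta_\dagger)\to0$. Applied to Step 3, this gives $\sqrt n(\kappa_n+b_n)\to0$.

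Now, for $q\ge1$, take $\delta=1$ and $h=q/(40p\sqrt n)$. Consider the matrices with entries

$$\eta_l(\alpha_i)+N_{il}/8\qquad\text{and}\qquad\eta_l(\alpha_{\dagger i})+N_{\dagger il}/8.$$

Given all unit-level variables, corresponding columns are Gaussian, with means at distance at most $h\sqrt n$. Their total variation distance is therefore at most $4h\sqrt n=q/(10p)$. Couple them maximally, independently over $l$. By Markov's inequality, at most $q$ columns differ with probability at least $0.9$.

In the second model, report the second matrix. In the first model, report the second matrix on this event, with $B$ the set of differing columns, and report the first matrix otherwise. Both laws lie in $\mathcal P_n$. Hence $\sqrt nh\to0$ by (A.6), which is $q/p\to0$.

*Step 5: Part (c).* Put $h=\sqrt{\kappa_n}/4$ and $\ell=h^{2/(s+2)}$. Modify Step 1 so that $t$ is an independent fair coin and $y(0)$ has conditional mean $\mu(\alpha^1)$, with $\mu(x)=1/2+\ell^s\cos(x/\ell)$. Set

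$$m(x)=g(x)\{1+\cos(x/\ell)\}/2,\qquad\mathbb P(\xi=\pm1\mid\alpha,t,y(0))=t\,m(\alpha^1)/2.$$

Only treated units move, so $\mu_\dagger=\mu$ and

$$\mathsf o_\dagger(x)=1+\tfrac12\{m(x+h)+m(x-h)-2m(x)\}.$$

For $j\le2$, the $j$th derivative of $\mathsf o_\dagger-1$ is $O(h^2\ell^{-2-j})=O(\ell^{s-j})$. Thus $\mu$ and $\log\mathsf o_\dagger$ have bounded $s$-Hölder norms, and the density of $\alpha_\dagger$ tends to one uniformly.

Generate the proxies as in Step 3. Since $\mathbb E[\xi\mid\alpha,t,y(0)]=0$, both models satisfy Assumption 3 with $b_n=0$. Their data are identical, and

$$\theta-\theta_\dagger=\ell^s\{1-\cos(h/\ell)\}\int m(x)\cos(x/\ell)\,dx.$$

The integral tends to $\frac14\int g$, and $h/\ell\to0$. The gap is therefore of order $\ell^{s-2}h^2\asymp\kappa_n^{2s/(s+2)}$. ∎

### A.6 Proof of Theorem 5.1

Let $|S|=p-2q$ and $S\cap B=\emptyset$. The matrix used by $\hat\theta_S$ satisfies (2.1) with no invalid proxy, once $\eta_l$ and $U_{\cdot l}$ are set to zero for $l\notin S$. It satisfies (4.1) by hypothesis.

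Work on the event that (A.2) holds and $\|\bar U\|_a\le\bar\rho$. By (A.1), the deterministic bound (A.5) holds on this event for all such $S$ at once. For each of them, the corresponding $\Omega_n$ is at most $C(D(\bar U)+\omega_n)$. Lemmas A.3 and A.4 give

$$M_n:=\max_{|S|=p-2q,\ S\cap B=\emptyset}|\hat\theta_S-\theta|=O_{\mathbb P}(n^{-1/2}+\kappa_n+b_n).$$

A set $T$ disjoint from $B$ yields diameter at most $2M_n$, so the selected set does too. The selected set contains some $S$ of size $p-2q$ that is disjoint from $B$. Therefore $|\tilde\theta-\theta|\le3M_n$.

For the converse, take the models in Step 1 of Section A.5 with $h=h_0$. Let the first $\lfloor p/2\rfloor$ proxies measure $\alpha$ and the others measure $\alpha_\dagger$, with errors $N/8$. In each model at most $\lceil p/2\rceil\le q$ proxies are invalid. The data are identical, while the targets differ by a positive constant by (A.6). ∎
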